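\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cK{\mathcal{K}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Ergodicity of weakly interacting single--server systems:\\
convergence rates and the exact tail threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single--server stations are placed on $\Z^d$. Their intensities are bounded Borel functions of the queue length and the elapsed service time, and depend weakly on the neighbouring stations. The service intensity is bounded below by a nonincreasing hazard rate of order $1/x$ with tail $\bar G$, and the corresponding load is less than one. For $\bar G(t)\asymp t^{-1}e^{-\theta\sqrt{\ln t}}$, the threshold for ergodicity is shown to be $\theta=\sqrt{8d\ln 2}$. Above it, and for all integrable power tails, every sufficiently weakly coupled network is ergodic. From bounded initial states it converges locally at the rate $\int_t^\infty\bar G$, uniformly in its size. Below the threshold there are networks with arbitrarily weak coupling and two stationary distributions. On bounded-degree graphs of exponential growth, the threshold for power tails is the exponent $2$. The proof also shows that a renewal contact process with finite mean can have critical value zero.
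\end{abstract}

\section{Introduction}

Queueing systems whose intensities depend on the queue length $n$ and on the elapsed service time $x$ have been studied in a series of papers, see \cite{Ve13,VZ,Ve17,Zv}. Veretennikov and Zverkina \cite{VZ} showed that for one server no regularity of the intensities is needed. If the arrival intensity $\lambda$ and the service intensity $h$ are bounded Borel functions with
\begin{equation}\label{pareto}
\lambda(n,x)\le\Lambda,\qquad h(n,x)\ge \frac{C_0}{1+x}\qquad(n>0),
\end{equation}
and $C_0>4(1+2\Lambda)$, then the system converges to its stationary regime at a polynomial rate. One motive for allowing discontinuities is control. A controlled station, however, often reacts to other stations as well. We ask whether ergodicity and its rate survive in an arbitrarily large, or infinite, network when this reaction is weak.

For components which forget their initial state at a uniform exponential rate, a positive answer is given by Dobrushin's criterion \cite{Do}, \cite[Ch.~I]{Li}. Perturbation methods for communication networks were developed in \cite{IM}, and particular infinite networks with exponential service were analysed in \cite{SBF,BS}. Under (\ref{pareto}) a station may forget only polynomially fast. Moreover, if $C_0\le2$, a disturbance made at a typical moment may persist for a time with infinite mean. It then has infinitely many chances on average to affect a neighbour, however weak the interaction is.

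The answer depends on the graph and on the tail $\bar G$ of the longest admissible service time. On $\Z^d$, within the class of networks defined in Section 2, the dividing line is
\[
\bar G(t)\approx t^{-1}\exp\bigl(-\sqrt{8d\ln2\,\cdot\,\ln t}\,\bigr).
\]
For lighter tails, weak interaction preserves ergodicity and the single-station bound on the convergence rate (Theorem \ref{thm1}). This covers (\ref{pareto}) with any $C_0>1+\Lambda$. For heavier tails, arbitrarily weak interaction can create a second stationary distribution, although the mean service time is finite and the load is as small as we please (Theorem \ref{thm2}). On graphs of exponential growth this happens under (\ref{pareto}) as soon as $C_0<2$ (Theorem \ref{thm3}).

The closest earlier work concerns the renewal contact process, introduced in \cite{FMMV}. Its critical value is positive if the renewal law has a finite second moment \cite{FMV}. Fontes, Mountford, Ungaretti and Vares \cite{FMUV} weakened this to integrability of $t\exp(\theta\sqrt{\ln t})$ at infinity, with $\theta$ above an explicit multiple of $\sqrt{d\ln 2}$; see also \cite{HUVV}. The form of our tail condition and the choice of scales in Section 4 come from these papers, and no priority is claimed for its sufficiency in the contact process. The examples with critical value zero in \cite{FMMV,FMUV} have infinite mean. To our knowledge, it was not known that anything beyond a finite mean is needed. We show that the factor $\exp(\theta\sqrt{\ln t})$ is necessary and find the critical $\theta$ (Corollary \ref{cor2}).

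The main new tool is the relay estimate of Lemma \ref{relay}. Suppose congestion can be passed over distance $\ell$ in time $T$. Then it can be passed over almost $2\ell$ by waiting until one of about $\ell^d$ intermediate stations starts a service longer than $3T$. Iterating this observation produces the same constant as the proof of ergodicity. We also use three known devices: disagreement paths \cite{BM}, queues with autonomous service \cite{Bo}, and the monotone coupling of renewal processes with decreasing hazard rate \cite{Br,FMV}.

Section 2 contains the setting and the results, and Section 3 five lemmas. The three theorems are proved in Sections 4--6, and the corollary on the contact process in Section 7.

\section{The setting and main results}

\subsection{The network}

Let $V$ be a finite or countable graph with degrees at most $\Delta$; we write $u\sim v$ for neighbours. Subsets of $\Z^d$ carry the nearest-neighbour edges, and $|\cdot|$ on $\Z^d$ is the maximum norm. The station $v\in V$ has a state $X_v=(n_v,x_v)$ in
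\[
\mathcal X=\{(0,0)\}\cup\{(n,x):\ n\ge1,\ x\ge0\},
\]
and $X=(X_v)_{v\in V}$. While $n_v>0$, the variable $x_v$ grows at unit speed. The station jumps to $(n_v+1,x_v)$ with intensity $\lambda_v(X)$ and to $(n_v-1,0)$ with intensity $h_v(X)$. Both intensities are Borel functions of $X_v$ and $(X_u)_{u\sim v}$, bounded uniformly in $v$, and $h_v=0$ if $n_v=0$.

The process is constructed in the usual way. Each station has a marked Poisson clock of a large rate $K$. At a ring it makes the two jumps with probabilities $\lambda_v/K$ and $h_v/K$. Going back from $(v,t)$, the expected number of chains of $j$ rings in $[0,t]$ at successively equal or adjacent stations is at most $((\Delta+1)Kt)^j/j!$. So $X_v(t)$ is determined by finitely many rings and initial coordinates. The resulting Markov process has the same law for any $K$ and any way of realising the two probabilities by marks.

Fix $\Lambda>0$ and a function $\varphi:[0,\infty)\to(0,\infty)$, and put
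\[
\bar G(t)=\exp\Bigl(-\int_0^t\varphi(x)\,dx\Bigr),\qquad
H(t)=\int_t^\infty\bar G(s)\,ds,\qquad m=H(0).
\]
Let $G$ be the law with tail $\bar G$. We assume that, for some $\gamma>1$,
\begin{equation}\label{A}
\varphi\ \mbox{is continuous and nonincreasing},\qquad
\varphi(x)\le\frac{\gamma}{1+x},\qquad \Lambda m<1 .
\end{equation}
The class $\cN_\eps(V)$ consists of all networks on $V$ such that
\begin{gather*}
\lambda_v(X)\le\Lambda,\qquad h_v(X)\ge\varphi(x_v)\quad\mbox{if } n_v>0,\\
|\lambda_v(X)-\lambda_v(Y)|+|h_v(X)-h_v(Y)|\le\eps\quad\mbox{if } X_v=Y_v .
\end{gather*}
The intensities themselves need not be continuous, monotone or translation invariant.

Let $\mu^X_t$ be the law at time $t$ of the network started from $X$. For finite $F\subset V$, let $\|\mu-\nu\|_F$ be the supremum of $|\mu(B)-\nu(B)|$ over events $B$ determined by the stations in $F$. A network is called {\em ergodic} if it has a stationary distribution $\mu$ with $\|\mu^X_t-\mu\|_F\to0$ for every $X$ and every finite $F$. In this case there is no other stationary distribution. Finally, put
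\begin{equation}\label{theta}
\theta_*=\liminf_{t\to\infty}\frac{-\ln(t\bar G(t))}{\sqrt{\ln t}},\qquad
\theta^*=\limsup_{t\to\infty}\frac{-\ln(t\bar G(t))}{\sqrt{\ln t}} .
\end{equation}
For example, for any $\theta>0$ the function
\[
\varphi(x)=\frac1{e+x}\Bigl(1+\frac{\theta}{2\sqrt{\ln(e+x)}}\Bigr)
\]
satisfies (\ref{A}) if $\Lambda$ is small, and has $\theta_*=\theta^*=\theta$.

\subsection{Ergodicity and convergence rate}

\begin{thm}\label{thm1}
Let (\ref{A}) hold and $\theta_*>\sqrt{8d\ln2}$. Fix $M>d$ with $\sqrt{8M\ln2}<\theta_*$. There exist $\eps_0>0$ and $C<\infty$, depending only on $d,M,\varphi,\gamma,\Lambda$, such that for any $V\subset\Z^d$ every network in $\cN_{\eps_0}(V)$ is ergodic. Moreover, for any initial state $X$, finite $F\subset V$ and $t\ge0$,
\begin{equation}\label{est}
\|\mu^X_t-\mu\|_F\le C\sum_{v\in F}\sum_{w\in V}
\frac{\min\{1,\,(1+n_w+x_w)^{\gamma-1}H(t)\}}{(1+|v-w|)^{M}} .
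\end{equation}
\end{thm}

For $\varphi(x)=C_0/(1+x)$ with $C_0>1$ we have $\gamma=C_0$, $m=1/(C_0-1)$ and $\theta_*=\infty$. This gives the following statement.

\begin{cor}\label{cor1}
Let $\varphi(x)=C_0/(1+x)$ with $C_0>1+\Lambda$. There exist $\eps_0>0$ and $C$, depending only on $d,C_0,\Lambda$, such that every network in $\cN_{\eps_0}(V)$, $V\subset\Z^d$, is ergodic and
\[
\|\mu^X_t-\mu\|_F\le C\,|F|\,\Bigl(\frac{1+\sup_w(n_w+x_w)}{1+t}\Bigr)^{C_0-1}.
\]
\end{cor}

\begin{rem}
The order $H(t)$ cannot be improved even without interaction. For independent $M/G/1$ stations with arrival rate $\Lambda$, started empty, we have $x_v(t)\le t$, whereas $\mu(x_v>t)=\Lambda H(t)$.
\end{rem}

\subsection{Loss of ergodicity}

For $\alpha>0$ consider the network with
\begin{equation}\label{ex}
\begin{aligned}
h_v(X)&=\varphi(x_v)\,1(n_v>0),\\
\lambda_v(X)&=\Lambda\,1(n_v=0)+\alpha\,1(n_v=1)\,\#\{u\sim v:\ n_u=2\}.
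\end{aligned}
\end{equation}
Each station is a single--server loss system with one additional waiting place, which is used only by traffic from congested neighbours. This network belongs to $\cN_\eps(V)$ whenever $\alpha\Delta\le\min(\eps,\Lambda)$.

\begin{thm}\label{thm2}
Let (\ref{A}) hold and $\theta^*<\sqrt{8d\ln2}$. Then for every $\alpha>0$ the network (\ref{ex}) on $\Z^d$ has at least two stationary distributions. In particular, $\cN_\eps(\Z^d)$ contains a non-ergodic network for every $\eps>0$.
\end{thm}

We say that $V$ has {\em exponential growth} if, for some vertex and some $c>0$, the ball of radius $r$ about it contains at least $e^{cr}$ vertices for all large $r$.

\begin{thm}\label{thm3}
Let $\varphi(x)=C_0/(1+x)$ with $C_0>1+\Lambda$, and let $V$ have degrees at most $\Delta$.

(a) If $C_0>2$, there is $\eps_0=\eps_0(\Delta,C_0,\Lambda)>0$ such that every network in $\cN_{\eps_0}(V)$ is ergodic.

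(b) If $C_0<2$ and $V$ has exponential growth, then for every $\alpha>0$ the network (\ref{ex}) has at least two stationary distributions.
\end{thm}

In the renewal contact process on $\Z^d$, the sites carry independent renewal processes with spacing law $G$, started at time $0$. An infected site recovers at its next renewal epoch, and until then it infects each neighbour at rate $\alpha$. Initially only the origin is infected. Let $\alpha_c$ be the infimum of those $\alpha$ for which the infection survives forever with positive probability.

\begin{cor}\label{cor2}
Let $G$ be any law on $(0,\infty)$ with finite mean, and define $\theta_*,\theta^*$ by (\ref{theta}).

(a) If $\theta^*<\sqrt{8d\ln2}$, then $\alpha_c=0$.

(b) If $\theta_*>\sqrt{8d\ln2}$ and $G$ has a continuous nonincreasing hazard rate $\varphi(x)=O(1/x)$, then $\alpha_c>0$.
\end{cor}

\begin{rem}
The borderline cases $\theta_*\le\sqrt{8d\ln2}\le\theta^*$, and $C_0=2$ in Theorem \ref{thm3}, are not treated. Also, the arrival intensity in (\ref{ex}) vanishes in some states. We do not decide whether such examples exist with arrival intensities bounded away from zero.
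\end{rem}

\section{Auxiliary results}

\subsection{Majorants and open paths}

In this subsection (\ref{A}) holds, and the constants $C,c$ depend only on $\varphi,\gamma,\Lambda$. The bound on $\varphi$ gives successively, for $0\le s\le t$,
\begin{equation}\label{reg}
\begin{gathered}
\bar G(s)\le\Bigl(\frac{1+t}{1+s}\Bigr)^{\gamma}\bar G(t),\qquad
(1+t)\bar G(t)\le(\gamma-1)H(t),\\
H(s)\le\Bigl(\frac{1+t}{1+s}\Bigr)^{\gamma-1}H(t).
\end{gathered}
\end{equation}

Put $\Lambda'=(\Lambda+1/m)/2$, let $2\eps\le\Lambda'-\Lambda$, and take a network in $\cN_\eps(V)$. Let $\lambda^\circ_v(X_v)$ and $h^\circ_v(X_v)$ be the intensities at $v$ when all its neighbours are empty. Define
\[
\lambda^-_v=(\lambda_v^\circ-\eps)^+,\qquad
h^-_v=\max\{h_v^\circ-\eps,\ \varphi(x_v)\}\,1(n_v>0).
\]
These are Borel functions of $X_v$ alone, and $\lambda_v-\lambda_v^-$ and $h_v-h_v^-$ take values in $[0,2\eps]$.

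Let $\bar h$ be an upper bound for all $h_v$. Take independent Poisson processes of unit intensity, $\Pi^a_v$ on $\R\times[-2\eps,\Lambda'-2\eps]$ and $\Pi^s_v$ on $\R\times[-2\eps,\bar h]$. A point $(t,z)\in\Pi_v^a$ causes an arrival if $\lambda_v^--\lambda_v\le z<\lambda_v^-$. A point $(t,z)\in\Pi_v^s$ causes a service completion if $h_v^--h_v\le z<h_v^-$. All functions are evaluated at $X(t-)$. This realises the network. The times of the points with $z<0$ are the {\em contact times} of $v$; they form a Poisson process of rate $4\eps$. At all other points the decision depends on $X_v$ only.

A {\em majorant} at $v$ is a process $(\bar n,\bar x)\in\Z_+\times[0,\infty)$ with the following dynamics. The coordinate $\bar x$ always grows at unit speed. At every point of $\Pi_v^a$ the coordinate $\bar n$ increases by one. At a point of $\Pi_v^s$ with $0\le z<\varphi(\bar x)$ the state becomes $((\bar n-1)^+,0)$. The resets of $\bar x$ form a renewal process with spacing law $G$, and the transition law of a majorant does not depend on $\eps$ or $\bar h$.

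There is a majorant $\bar X_v(t)$, $t\in\R$, stationary jointly with the Poisson processes, whose future points are independent of the past. Indeed, take $\bar x$ stationary, with density $\bar G/m$, and put
\begin{equation}\label{loynes}
\bar n(t)=\sup_{s\le t}\bigl(A(s,t]-R(s,t]\bigr),
\end{equation}
where $A$ counts the points of $\Pi_v^a$ and $R$ counts the resets. This is finite because $\Lambda'm<1$. We call $(\Pi_v^a,\Pi_v^s,\bar X_v)$ the {\em data} at $v$; the data at different stations are independent. A {\em regeneration time} of $v$ is a time at which $\bar X_v=(0,0)$. The station is {\em slow} on an interval if this interval contains none of its regeneration times. Let $p(t)$ be the probability of being slow on $[0,t]$. States are ordered coordinatewise.

\begin{lem}\label{major}
(a) The order between two majorants at $v$ is preserved in time. If $X_v$ is below a majorant at some moment, it remains below it.

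(b) Let $X_v(0)=(n,x)$. Start a majorant from the coordinatewise maximum of $(n,x)$ and $\bar X_v(0)$, and let $\kappa_v$ be its hitting time of $(0,0)$. Then $X_v(t)\le\bar X_v(t)$ for $t\ge\kappa_v$, and
\[
P(\kappa_v>t)\le C(1+n+x)^{\gamma-1}H(t).
\]
In particular, $p(t)\le CH(t)$.
\end{lem}

\noindent{\bf Proof. A.} Every arrival to the lower process is an arrival to the upper one. Suppose the upper process is reset by a point $(t,z)$. Then $0\le z<\varphi(\bar x)\le\varphi(x)$, where $x$ is the second coordinate of the lower process. So the lower process also jumps down, unless it is an empty station, which is already at $(0,0)$. Other jumps of the lower process are downwards. This proves (a). By (a), the majorant in (b) dominates both $X_v$ and $\bar X_v$, so it coincides with $\bar X_v$ from time $\kappa_v$ on.

\step{B.} Let $S_i$ be independent with law $G$. We show that for fixed $\delta>0$,
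\begin{equation}\label{ld}
P\bigl(S_1+\dots+S_k>(m+\delta)k\bigr)\le C_\delta\,k\bar G(k),\qquad k\ge1 .
\end{equation}
Bennett's inequality \cite[Theorem 2.9]{BLM} implies that independent variables $\xi_i\le y$ with $\sum E\xi_i^2=B$ satisfy $P(\sum(\xi_i-E\xi_i)\ge u)\le(eB/(uy))^{u/y}$. Take $u=\delta k$, $y=\delta k/\gamma$ and $\xi_i=S_i\wedge y$. The left side of (\ref{ld}) is then at most
\[
k\bar G(y)+\Bigl(\frac{e\,E(S_1\wedge y)^2}{\delta y}\Bigr)^{\gamma}.
\]
The function $f(t)=t\bar G(t)$ is bounded by $m$, and $f(sy)\le s^{-\gamma}f(y)$ for $0<s\le1$ by (\ref{reg}). Hence
\[
y^{-1}E(S_1\wedge y)^2=2\int_0^1f(sy)\,ds\le Cf(y)^{1/\gamma}.
\]
Another use of (\ref{reg}) gives (\ref{ld}).

\step{C.} Fix $\Lambda'<\rho_1<\rho_2<\rho_3<1/m$ and $0<\delta\le\rho_2-\rho_1$ with $\rho_3(m+\delta)\le1-\delta$. Let $A(u)$ be a Poisson process of rate $\Lambda'$. Let $R(u)$ count a renewal process with first point $\sigma$ and spacings $S_i$. We claim that
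\begin{equation}\label{lln}
P\bigl(A(u)\le\rho_1u\mbox{ and }R(u)>\rho_2u\mbox{ for all }u\ge t\bigr)
\ge1-P(\sigma>\delta t)-CH(t).
\end{equation}
We may assume $t\ge1/\rho_3$. The condition on $A$ fails with probability at most $e^{-ct}\le CH(t)$. Put $u_j=(\rho_3/\rho_2)^jt$. The condition on $R$ holds if $R(u_j)>\rho_3u_j$ for all $j\ge0$. If $\sigma\le\delta t$ and $R(u_j)\le\rho_3u_j$, then the event in (\ref{ld}) occurs with $k=\lfloor\rho_3u_j\rfloor$. Since $\sum_ju_j\bar G(u_j)\le CH(t)$, the claim follows.

Apply (\ref{lln}) to the time-reversed processes in (\ref{loynes}), for which $P(\sigma>s)=H(s)/m$. On the event in (\ref{lln}) we have $\bar n(0)\le\rho_1t$. By (\ref{reg}), it follows that $P(\bar n(0)>\delta t)\le CH(t)$.

Now apply (\ref{lln}) to the majorant in (b). If $\kappa_v>t$, every reset in $(0,t]$ has removed a customer, so $R(t)-A(t)\le\max(n,\bar n(0))$. Therefore
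\[
P(\kappa_v>t)\le 1(n>\delta t)+\frac{\bar G(x+\delta t)}{\bar G(x)}+CH(t).
\]
By (\ref{reg}), the first term is at most $C(1+n)^{\gamma-1}H(t)$ and the second at most $C(1+x)^{\gamma-1}H(t)$. The case $(n,x)=(0,0)$ gives the bound on $p$. \hfill$\Box$

\medskip

A {\em path} is a right-continuous function $\pi$ from a compact time interval to $V$ with finitely many jumps, each to a neighbour. It is {\em open} if each jump time $r$ is a contact time of $\pi(r)$, and no time $r$ in its domain is a regeneration time of $\pi(r)$. Whether a path is open depends only on the data at the stations it visits.

Let $q_v(T)$ be the probability that some open path on $[-T,0]$ ends at $v$. Let $\cK(v,t)$ consist of $v$ and of all neighbours of the stations visited by open paths ending at $v$ at time $t$. It contains all the visited stations. Observe that
\begin{equation}\label{ind}
\mbox{the event }\{w\in\cK(v,t)\}\mbox{ is independent of the data at }w .
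\end{equation}
Indeed, if $w\ne v$ and an open path ending at $v$ visits $w$, then its part after the last visit to $w$ starts at a neighbour of $w$ and avoids $w$.

\begin{lem}\label{coupling}
If $q_v(T)\to0$ as $T\to\infty$ for each $v$, then the network is ergodic and
\begin{equation}\label{coup}
\|\mu_t^X-\mu\|_F\le\sum_{v\in F}\Bigl(q_v(t/2)+\sum_{w\in V}P(w\in\cK(v,0))\,P(\kappa_w>t/2)\Bigr).
\end{equation}
\end{lem}

\noindent{\bf Proof. A.} Let $X$ and $Y$ be two copies of the network on $[s,t]$ driven by the same points, with $X_v(t)\ne Y_v(t)$. A disagreement at a station can be created only at one of its contact times, and only if a neighbour disagrees just before. Tracing back, we obtain in finitely many steps a path on $[s,t]$ which ends at $v$, jumps at contact times, and along which $X$ and $Y$ disagree.

Suppose also that $X_w,Y_w\le\bar X_w$ on $[s,t]$ for all $w\in\cK(v,t)$. At a regeneration time of such a station both copies equal $(0,0)$. Hence the last constant piece of the path is open, the preceding station lies in $\cK(v,t)$, and so on. Thus the whole path is open.

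\step{B.} Let $Y^s$ be the network started empty at time $s$; then $Y^s\le\bar X$. By step A, for $s'<s<t$ we have $Y_v^s(t)=Y_v^{s'}(t)$ unless an open path on $[s,t]$ ends at $v$. So for fixed $t$ each $Y_v^s(t)$ is a.s. eventually constant as $s\to-\infty$. The limit $Y(t)\le\bar X(t)$ is a function of the points up to time $t$, and its law $\mu$ does not depend on $t$. The state of a station at time $t>0$ depends on finitely many coordinates at time $0$. Hence $Y(t)$ is obtained from $Y(0)$ by the dynamics, and $\mu$ is stationary.

\step{C.} Compare $Y$ with the network started from $X$. By step A and Lemma \ref{major},
\[
P(X_v(t)\ne Y_v(t))\le q_v(t/2)+P\bigl(\kappa_w>t/2\mbox{ for some }w\in\cK(v,t)\bigr).
\]
The open paths ending at $(v,t)$ a.s. have bounded durations, so $\cK(v,t)$ is a.s. finite. Its law does not depend on $t$, and each $\kappa_w$ is finite. Thus the right side tends to zero. As $\kappa_w$ is a function of the data at $w$, (\ref{ind}) gives (\ref{coup}). \hfill$\Box$

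\medskip

The next lemma supplies independence in time. Let $\cT(U,I)$ be the event that there is an open path with values in $U$ defined on the whole interval $I$. Let $Z(s,g,N)$ be the set of stations which are slow on at least one of the intervals $[s+2jg,\,s+(2j+1)g]$, $0\le j<N$.

\begin{lem}\label{dec}
For any $U\subset V$, $s\in\R$, $g>0$ and integer $N\ge1$,
\[
P\bigl(\cT(U\setminus Z(s,g,N),\,[s,s+2Ng])\bigr)\le P\bigl(\cT(U,[0,g])\bigr)^N .
\]
\end{lem}

\noindent{\bf Proof.} At time $s_j=s+2jg$ start a new majorant from $(0,0)$ at every station. Let $E_j$ be the event $\cT(U,[s_j+g,s_j+2g])$ defined with these majorants in place of $\bar X$. It depends only on the points with times in $(s_j,s_{j+1}]$, so the $E_j$ are independent. The new majorants lie below $\bar X$, so they equal $(0,0)$ at all regeneration times after $s_j$. Hence $P(E_j)\le P(\cT(U,[0,g]))$. At stations outside $Z(s,g,N)$ they coincide with $\bar X$ from time $s_j+g$ on. Therefore the event on the left implies every $E_j$. \hfill$\Box$

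\subsection{Relays}

In this subsection $G$ is any law on $(0,\infty)$ with finite mean and unbounded support. The stations carry independent alternating sequences of idle and busy intervals. The busy intervals have the form $[s,s+S)$, with independent lengths of law $G$. The idle intervals are either independent exponential with rate $\Lambda$, or all empty. Let $\bar m$ be the mean length of an idle plus a busy interval. Time runs either over $\R$, with stationary sequences, or over $[0,\infty)$. Each directed edge carries an independent Poisson process of {\em arrows} of rate $\alpha$. The $\sigma$-field $\cF_s$ is generated by the arrows up to time $s$ and by the busy intervals which begin by time $s$, including their full lengths.

Write $v\leadsto u$ in $I$ if there are stations $v=v_0,\dots,v_j=u$ and arrows $v_{i-1}\to v_i$ at times $t_1<\dots<t_j$ in $I$, such that $[t_i,t_{i+1}]$ lies in one busy interval of $v_i$ for $0<i<j$. The case $j=0$ is allowed. The pair $(v,u)$ is {\em $T$-linked} if
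\[
P\bigl(v\leadsto u\mbox{ in }(s,s+T]\mid\cF_s\bigr)\ge1/2\quad\mbox{a.s., for every }s .
\]
This property is preserved when $T$ increases. Neighbours are $\alpha^{-1}$-linked.

Suppose a station is idle, or finishes a busy interval, at time $s$. For $T'\ge T\ge2\bar m$, conditionally on its past,
\begin{equation}\label{long}
P\bigl(\mbox{a busy interval longer than $T'$ begins in }[s,s+T]\bigr)\ge\frac{T\bar G(T')}{8\bar m}.
\end{equation}
Indeed, for $i\le T/(2\bar m)$, Markov's inequality shows that the $i$th new busy interval begins by time $s+T$ with probability at least $1/2$. Independently, it is longer than $T'$ with probability $\bar G(T')$. The resulting events are disjoint for different $i$, since $T'\ge T$.

\begin{lem}\label{relay}
Let $T\ge2\bar m$ and let $W$ be a finite nonempty set of stations. Suppose that $(v,w)$ and $(w,u)$ are $T$-linked for every $w\in W$. Then $(v,u)$ is $T'$-linked with
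\[
T'=K\Bigl(T+\frac1{|W|\,\bar G(3T)}\Bigr),
\]
where $K$ depends only on $\bar m$.
\end{lem}

\noindent{\bf Proof.} Call $w$ {\em ready} at time $r$ if one of its busy intervals contains $[r,r+2T]$. This event belongs to $\cF_r$. If $w$ is not ready at $s$, then it is idle at $s$ or its current busy interval ends by $s+2T$. A busy interval longer than $3T$ which begins in $[s,s+3T]$ makes $w$ ready at one of the times $s,s+T,s+2T,s+3T$.

Given $\cF_s$, the stations evolve independently. By (\ref{long}), some $w\in W$ is ready at one of these four times with conditional probability at least
\[
a=\frac12\min\Bigl\{1,\ \frac{|W|\,T\bar G(3T)}{8\bar m}\Bigr\}.
\]
Let $\sigma$ be the first such time, and $w$ the first station ready at $\sigma$ in a fixed ordering of $W$. Conditioning at $\sigma+T$ and then at $\sigma$, we see that with probability at least $1/4$ both $v\leadsto w$ in $(\sigma,\sigma+T]$ and $w\leadsto u$ in $(\sigma+T,\sigma+2T]$. Since $w$ is ready, the two chains can be joined. Thus
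\[
P\bigl(v\leadsto u\mbox{ in }(s,s+5T]\mid\cF_s\bigr)\ge a/4 .
\]
The probability that $\lceil4/a\rceil$ successive attempts all fail is at most $e^{-1}<1/2$. These attempts take time $5T\lceil4/a\rceil$, which is at most $T'$ for a suitable $K$. \hfill$\Box$

\medskip

We shall use Lemma \ref{relay} to verify the following condition.

\medskip
\noindent{\bf (L)} {\em There are finite sets $B_1\subset B_2\subset\dots$ of stations such that, for all large $k$, all pairs in $B_k$ are $2^{k/2}$-linked and}
\[
|B_k|\le\exp(2^{k/4}),\qquad |B_k|\,2^k\bar G(2^{k+2})\ge k .
\]

Under (L), dividing time into pieces of length $2^{k/2}$ gives, for large $k$,
\begin{equation}\label{pairs}
\begin{split}
P\bigl(v\leadsto u\mbox{ in }(s,s+2^{k-1}]\mbox{ fails for some }v,u\in B_k\mid\cF_s\bigr)\qquad\\
\le\exp(2^{1+k/4})\,2^{-\lfloor2^{k/2-1}\rfloor}.
\end{split}
\end{equation}
The right side is summable in $k$.

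\begin{lem}\label{two}
Let (\ref{A}) hold, and let (L) hold for the stationary sequences with exponential idle intervals. Then the network (\ref{ex}) has at least two stationary distributions.
\end{lem}

\noindent{\bf Proof. A.} Call a path {\em busy} if it jumps along arrows and the closure of each of its stays lies in one busy interval of the station concerned. A given station has a busy interval containing $[-2^{k+1},0]$ with probability
\[
H(2^{k+1})/\bar m\ge2^{k+1}\bar G(2^{k+2})/\bar m .
\]
By (L), some $w_k\in B_k$ has such an interval with probability at least $1-e^{-2k/\bar m}$. By (\ref{pairs}) and the Borel--Cantelli lemma, a.s. for all large $k$ the station $w_k$ exists and $w_{k+1}\leadsto w_k$ in $(-2^{k+1},-2^k]$. Joining these chains, we find a.s. a station at which busy paths of all durations end at time $0$. As $V$ is countable, there are a nonrandom station $o$ and $\rho>0$ such that, by stationarity,
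\begin{equation}\label{rho}
P(\mbox{some busy path on $[0,t]$ ends at }o)\ge\rho\quad\mbox{for all }t .
\end{equation}

\step{B.} Realise (\ref{ex}) as follows. Each station has an input flow of rate $\Lambda$, accepted when $n_v=0$. An arrow $u\to v$ causes an arrival if $n_u=2$ and $n_v=1$. Services are completed at those points $(t,z)$ of a unit Poisson process on $\R\times[0,\varphi(0)]$ for which $z<\varphi(x_v)$.

Without the arrows, the same points drive independent single--server loss systems $(n'_v,x'_v)$, which we take stationary. Their service periods are the busy intervals. Their joint law is a stationary distribution of (\ref{ex}), under which no station has $n_v=2$.

Start the network from $X_v(0)=(2n_v'(0),x'_v(0))$. Then $n_v\le2$ at all times. Also, whenever $n'_v=1$, we have $n_v\ge1$ and $x_v\ge x'_v$. Indeed, an input customer leaves both systems nonempty. A completion in the network has $z<\varphi(x_v)\le\varphi(x'_v)$, so it empties the loss system.

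Consequently, during a busy interval the station $v$ of the network is nonempty and completes no service. By induction over the jumps, $n_{\pi(r)}(r)=2$ along every busy path $\pi$ which starts at time $0$. By (\ref{rho}), $P(n_o(t)=2)\ge\rho$ for all $t$.

\step{C.} As in Lemma \ref{major}(a), $x_v(t)$ is at most the age of a renewal process with spacing law $G$ driven by the same points. Since $m<\infty$, the laws of $X(t)$ are tight in the product topology. The network is Feller. Indeed, $X_v(t)$ is determined by finitely many decisions, which involve only queue lengths and inequalities $z<\varphi(x)$. Here $\varphi$ is continuous, and for a fixed initial state equality has probability zero. By the Krylov--Bogolyubov theorem, any limit point of the time averages of the laws of $X(t)$ is stationary. It gives mass at least $\rho$ to the closed set $\{n_o=2\}$, so it differs from the first stationary distribution. \hfill$\Box$

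\section{Proof of Theorem \ref{thm1}}

Define the data of Section 3.1 at all sites of $\Z^d$. Open paths in $V$ are open paths in $\Z^d$, so it suffices to estimate the latter. Write $q=q_0$. No constant below depends on $V$, on $\bar h$ or on $\eps\le\eps_0$.

\step{I. Scales.} Put
\begin{gather*}
\ell_k=2^k-1,\qquad Q_k=[-2^k,2^k]^d\cap\Z^d,\\
b_k=2^{Mk^2/2},\qquad c_k=2^{-(M+2)k}b_k,\qquad g_k=\frac{c_k}{2k^2}.
\end{gather*}
For large $k$ we have $c_{k+1}\ge g_{k+1}\ge c_k$. Let $\theta=\sqrt{8M\ln2}$. Since $\theta<\theta_*$, integrating the bound on $\bar G$ and using Lemma \ref{major} gives $p(t)\le e^{-\theta\sqrt{\ln t}}$ for large $t$. Also $\theta\sqrt{\ln g_k}=2Mk\ln2+O(1)$. Therefore
\begin{equation}\label{delta}
\delta_k:=k^2|Q_{k+1}|\,p(g_k)\le Ck^22^{(d-2M)k},\qquad\mbox{so that}\quad k\delta_k=o(2^{-Mk}).
\end{equation}
Here the condition $M>d$ is used. Write $Z_k(s)=Z(s,g_k,k^2)$. The expected size of $Z_k(s)\cap Q_{k+1}$ is at most $\delta_k$.

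Let $\cS_k(U,I)$ be the event that some open path, defined on a subinterval of $I$ and with values in $U$, has a range of diameter at least $\ell_k$. We prove that, for a large $k_0$ and small $\eps$, all $k\ge k_0$ satisfy
\begin{align}
P\bigl(\cS_k(Q_k,[0,b])\bigr)&\le b/b_k\quad\mbox{for all }b\ge c_k,\label{i}\\
P\bigl(\cT(Q_{k+1},[0,g_k])\bigr)&\le1/2.\label{ii}
\end{align}
The induction step below works for all $k\ge k_0$, with $k_0$ independent of $\eps$. Take also $\delta_{k_0}\le1/4$. A path which jumps needs a contact time. So at $k=k_0$ the two probabilities are at most $4\eps|Q_{k_0}|b$ and $4\eps|Q_{k_0+1}|g_{k_0}+\delta_{k_0}$, respectively. Thus (\ref{i}) and (\ref{ii}) hold at $k_0$ if $\eps\le\eps_0$ and $\eps_0$ is small.

\step{IIa. The induction step for (\ref{ii}).} Assume (\ref{i}) and (\ref{ii}) for $k$. Every subset of $Q_{k+2}$ of diameter at most $\ell_k$ lies in one of the $9^d$ cubes $z+Q_k$, $z\in2^k\Z^d\cap Q_{k+2}$. A path of diameter at least $\ell_k$ has a subpath of diameter exactly $\ell_k$. Hence
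\begin{equation}\label{space}
P\bigl(\cS_k(Q_{k+2},I)\bigr)\le9^d\,|I|/b_k\quad\mbox{if }|I|\ge c_k .
\end{equation}
By Lemma \ref{dec} and (\ref{ii}), for any $s$,
\begin{equation}\label{time0}
P\bigl(\cT(Q_{k+1}\setminus Z_k(s),[s,s+c_k])\bigr)\le2^{-k^2},
\end{equation}
and consequently
\begin{equation}\label{time}
P\bigl(\cT(Q_{k+1},[0,c_k])\bigr)\le2^{-k^2}+\delta_k .
\end{equation}
A path in $Q_{k+2}$ on $[0,c_k]$ either has diameter at least $\ell_k$ or stays in one of the $9^d$ cubes. As $g_{k+1}\ge c_k$, for large $k$ we get
\[
P\bigl(\cT(Q_{k+2},[0,g_{k+1}])\bigr)\le9^d\bigl(2^{-(M+2)k}+2^{-k^2}+\delta_k\bigr)\le1/2 .
\]

\step{IIb. The induction step for (\ref{i}): short paths.} Let $b\ge c_{k+1}$. Consider an open path $\pi$ in $Q_{k+1}$, defined on an interval $J\subset[0,b]$, with diameter at least $\ell_{k+1}=2\ell_k+1$. For some coordinate $i$ and integer $y$ with $|y|\le2^{k+1}$, it visits both $\{z_i\le y-\ell_k\}$ and $\{z_i\ge y+1+\ell_k\}$. So it has two subpaths of diameter at least $\ell_k$, one in $\{z_i\le y\}$ and the other in $\{z_i>y\}$.

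If $|J|\le2c_k$, then $J$ lies in one of at most $2b/c_k$ intervals $[jc_k,(j+3)c_k]$. The data in the two half-spaces are independent. Summing over $i,y,j$ and using (\ref{space}), we see that such a path exists with probability at most
\begin{equation}\label{short}
C\,2^k\,\frac b{c_k}\Bigl(\frac{c_k}{b_k}\Bigr)^2=C\,2^{-(M+1)k}\,\frac b{b_k}.
\end{equation}

\step{IIc. Long paths.} If $|J|>2c_k$, choose $\tau\in\{c_k,2c_k,4c_k,\dots\}$ with $2\tau<|J|\le4\tau$. For one of at most $b/\tau$ integers $j$,
\[
[j\tau,(j+1)\tau]\subset J\subset I:=[(j-4)\tau,(j+4)\tau].
\]
Fix $\tau$ and $j$. If $\pi$ avoids $Z_k(j\tau)$, then the event in (\ref{time0}) occurs with $s=j\tau$. Otherwise there is $w\in Q_{k+1}\cap Z_k(j\tau)$. One of the two subpaths avoids $w$, so $\cS_k(Q_{k+1}\setminus\{w\},I)$ occurs. For each fixed $w$, this event is independent of $\{w\in Z_k(j\tau)\}$. By (\ref{space}), the probability for given $\tau$ and $j$ is at most
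\[
2^{-k^2}+\delta_k\min\{1,\ C\tau/b_k\}.
\]
There are $O(k)$ values of $\tau$ below $b_k$. So a long path exists with probability at most
\begin{equation}\label{longp}
\sum_\tau\frac b\tau\Bigl(2^{-k^2}+\delta_k\min\{1,\ C\tau/b_k\}\Bigr)
\le C\bigl(2^{(M+2)k-k^2}+k\delta_k\bigr)\frac b{b_k}.
\end{equation}
By (\ref{delta}), the sum of (\ref{short}) and (\ref{longp}) is $o(2^{-Mk})\,b/b_k$. Since $b_k/b_{k+1}=2^{-M/2}2^{-Mk}$, this is at most $b/b_{k+1}$ for large $k$. The induction is complete.

\step{III. Ergodicity.} By (\ref{delta}), (\ref{i}) and (\ref{time}), any interval $I$ of length $c_k$ satisfies
\begin{equation}\label{box}
P\bigl(\cS_k(Q_k,I)\cup\cT(Q_k,I)\bigr)\le C2^{-Mk}.
\end{equation}
Suppose an open path ending at the origin at time $0$ has duration at least $c_k$, or reaches distance $\ell_k$. Then the event in (\ref{box}) occurs with $I=[-c_k,0]$. Hence $q(T)\to0$, and the network is ergodic by Lemma \ref{coupling}. Furthermore,
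\begin{equation}\label{radius}
P\bigl(\cK(0,0)\not\subset[-L,L]^d\bigr)\le CL^{-M},\qquad L\ge1 .
\end{equation}
In particular, $P(w\in\cK(v,0))\le C(1+|v-w|)^{-M}$, and $\chi:=E|\cK(0,0)|\le C$ because $M>d$.

\step{IV. The rate.} Fix $d'\in(d,M)$, put $\beta=M/d'>1$, and choose an integer $N$ with $N(1-d/d')\ge\beta$. Let $Z=Z(-2NT,T,N)$. An open path on $[-2NT,0]$ ending at the origin either leaves $[-L,L]^d$, or visits $Z$, or stays in $[-L,L]^d\setminus Z$. Using (\ref{radius}), (\ref{ind}) and Lemma \ref{dec} in the three cases, we obtain
\[
q(2NT)\le CL^{-M}+\chi Np(T)+\bigl((2L+1)^dq(T)\bigr)^N .
\]
Note that $q(T)\ge p(T)>0$. The choice $L=q(T)^{-1/d'}$ gives
\[
q(2NT)\le Cq(T)^\beta+CH(T).
\]
By (\ref{reg}), $H(T)\le CH(2NT)$. By (\ref{box}), $q(T)\to0$ uniformly in $\eps\le\eps_0$. So the ratio $r=q/H$ satisfies $r(2NT)\le r(T)/2+C$ for all $T\ge T_0$, with some constant $T_0$. It is bounded on $[0,2NT_0]$, and hence everywhere. Thus $q(t/2)\le C\min\{1,H(t)\}$.

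Substituting this bound, the bound on $P(w\in\cK(v,0))$ and Lemma \ref{major}(b) into (\ref{coup}) gives (\ref{est}). \hfill$\Box$

\section{Proof of Theorem \ref{thm2}}

By Lemma \ref{two}, it is enough to verify (L). We do so in the general setting of Section 3.2, using only that $G$ has finite mean and $\theta^*<\sqrt{8d\ln2}$. In this section constants may depend on $\alpha$.

\step{I. The recursion.} Choose $\theta>\theta^*$ and $\beta\in(1,2)$ such that
\[
\theta^2<8D,\qquad\mbox{where } D=d\ln\beta .
\]
Then
\begin{equation}\label{tail}
1/\bar G(t)\le Ct\,e^{\theta\sqrt{\ln t}},\qquad t\ge1 .
\end{equation}
Let $|v-u|\le\beta^{k+1}$, and let $W$ be the set of sites within distance $\beta^k$ of both $v$ and $u$. It contains all sites within distance $(1-\beta/2)\beta^k$ of $(v+u)/2$. So there is $k_1\ge1$ such that $|W|\ge ce^{Dk}$ for $k\ge k_1$.

Starting from neighbours and applying Lemma \ref{relay} finitely many times with one-point sets $W$, we find $T_{k_1}\ge\max(1,2\bar m)$ such that all pairs at distance at most $\beta^{k_1}$ are $T_{k_1}$-linked. By Lemma \ref{relay} and (\ref{tail}), all pairs at distance at most $\beta^k$ are $T_k$-linked, where
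\[
T_{k+1}=K_1T_k\max\bigl\{1,\ e^{\theta\sqrt{\ln T_k}-Dk}\bigr\},\qquad k\ge k_1,
\]
with a constant $K_1>1$. For $R_k=\ln T_k$ this reads
\begin{equation}\label{rec}
R_{k+1}=R_k+\ln K_1+\bigl(\theta\sqrt{R_k}-Dk\bigr)^+ .
\end{equation}

\step{II. Its solution.} The inequality between the arithmetic and geometric means gives
\[
\theta\sqrt{R_k}-Dk\le\frac{\sigma R_k}k,\qquad \sigma=\frac{\theta^2}{4D}<2 .
\]
So $R_{k+1}\le(1+\sigma/k)R_k+\ln K_1$. Take $\sigma'$ with $\max(1,\sigma)<\sigma'<2$, and $A\ge R_{k_1}$ with $A(\sigma'-\sigma)\ge\ln K_1$. Then $R_k\le Ak^{\sigma'}$ by induction, because
\[
Ak^{\sigma'}(1+\sigma/k)+\ln K_1\le Ak^{\sigma'}(1+\sigma'/k)\le A(k+1)^{\sigma'} .
\]
Hence $\sqrt{R_k}=o(k)$, and the last term in (\ref{rec}) vanishes for large $k$. It follows that $R_k=O(k)$, whatever the value of $\alpha$. In other words, there is $J<\infty$ such that, for every $\ell\ge2$, all pairs at distance at most $\ell$ are $\ell^J$-linked.

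\step{III.} Let $B_k=\{v:\ |v|\le2^{k/(2J)-1}\}$. For large $k$, all pairs in $B_k$ are $2^{k/2}$-linked. The size of $B_k$ is of order $2^{kd/(2J)}$, whereas $2^k\bar G(2^{k+2})\ge ce^{-C\sqrt k}$ by (\ref{tail}). So (L) holds. \hfill$\Box$

\section{Proof of Theorem \ref{thm3}}

\noindent{\bf I. Part (a).} We adapt the branching argument of \cite{FMV} to the data of Section 3.1, in which contact and regeneration times are dependent.

The regeneration times cut the data at a station into cycles. Let $\zeta$ be the length of a typical cycle and $\nu$ the number of its contact times. The law of $\zeta$ does not depend on $\eps$. By stationarity, the cycle covering a fixed time is length-biased, and the earlier cycles are independent of it and i.i.d. Since $C_0>2$, the function $E(\zeta-t)^+/E\zeta=p(t)\le CH(t)$ is integrable. So $E\zeta^2<\infty$. Optional stopping gives $E(\nu-4\eps\zeta)^2=4\eps E\zeta$. Hence $E\nu^2\le C\eps$ and
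\[
E\,\nu(1+\zeta)\le C\sqrt\eps .
\]
Thus the cycle covering a fixed time contains on average at most $C\sqrt\eps$ contact times. The same bound holds if i.i.d. cycles are laid backwards from any given later moment. Indeed, an interval of length $z$ contains on average at most $C(1+z)$ cycle endpoints, so the mean in question is at most $C\,E\nu(1+\zeta)$.

Explore backwards, starting with the list $\{(v,0)\}$. At each step remove from the list a point $(w,s)$ with the largest $s$. If it lies in a cycle treated before, do nothing. Otherwise reveal the cycle of $w$ covering $s$, and add to the list all $(u,r)$ with $u\sim w$ and $r\le s$ a contact time in this cycle.

Times are treated in decreasing order. So a new cycle either belongs to an unexplored station, or precedes all the revealed cycles of its station. In both cases the bounds above apply, and each step adds at most $C\Delta\sqrt\eps$ points in conditional mean. For small $\eps$ this is less than one, and the exploration a.s. terminates. Every open path ending at $(v,0)$ stays in the finitely many treated cycles. Hence $q_v(T)\to0$, and Lemma \ref{coupling} applies.

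\step{II. Part (b).} Apply Lemma \ref{relay} with $W$ consisting of a middle vertex of a shortest path. Since $\bar G(t)=(1+t)^{-C_0}$ and $C_0>1$, all pairs at graph distance at most $2^k$ are $T_k$-linked, where
\[
T_0=\max(1,2\bar m,1/\alpha),\qquad T_{k+1}=K_1T_k^{C_0}.
\]
So $\ln T_k\le CC_0^k$. Thus pairs at distance at most $r$, $r\ge1$, are $\exp(Cr^s)$-linked, with $s=\log_2C_0\in(0,1)$.

Let $B_k$ be the ball of radius $ck^{1/s}$ about the vertex in the definition of exponential growth. If $c$ is small, all pairs in $B_k$ are $2^{k/2}$-linked for large $k$. Exponential growth and the bound on degrees show that $\ln|B_k|$ is of order $k^{1/s}$. As $1/s>1$, both inequalities in (L) hold for large $k$. Lemma \ref{two} completes the proof. \hfill$\Box$

\section{Proof of Corollary \ref{cor2}}

\noindent{\bf I. Part (a).} Fix $\alpha>0$. Use Section 3.2 on $[0,\infty)$ with empty idle intervals, so that the busy intervals are the gaps between renewals. Section 5 gives (L), with cubes $B_k$ centred at the origin.

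Fix a large $k_0$, and condition on the event that the first gap at the origin is longer than $2^{k_0+1}$. This event has positive probability and belongs to $\cF_0$. For $k>k_0$ consider two events:
\begin{itemize}
\item some $w_k\in B_k\setminus\{0\}$ has a gap containing $[2^{k-1},2^{k+1}]$;
\item $v\leadsto u$ in $(2^{k-1},2^k]$ for all $v,u\in B_k$.
\end{itemize}
By (L) and (\ref{long}) with $T=2^{k-1}$, $T'=2^{k+2}$, the first fails with probability at most $e^{-ck}$. The second is controlled by (\ref{pairs}). If $k_0$ is large, all these events occur together with conditional probability at least $1/2$. In that case put $w_{k_0}=0$. By induction, $w_k$ is infected throughout $[2^k,2^{k+1}]$ for every $k\ge k_0$. So the infection survives with positive probability.

\step{II. Part (b).} Choose $\Lambda<1/m$, and take the data of Section 3.1 with $\eps=\eps_0$ from Section 4. Let the renewal epochs at $v$ be the resets of the majorant started from $(0,0)$ at time $0$. By Lemma \ref{major}(a), they include all positive regeneration times of $v$. Attach to each point of $\Pi_v^s$ with $z<0$ an independent, uniformly chosen neighbour $u$, and regard it as an arrow $u\to v$. These arrows have rate $\eps_0/d$ on each directed edge and are independent of the renewal processes.

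Every infection path of this contact process is open. Survival therefore implies the event in (\ref{box}) with $I=[0,c_k]$ for every large $k$, and so has probability zero. Hence $\alpha_c\ge\eps_0/d$. \hfill$\Box$

\end{document}
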